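\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\mA}{\mathsf A}
\newcommand{\mS}{\mathsf S}
\newcommand{\cg}{\hat\beta^{\mathrm{CG}}}
\newcommand{\lin}{\ell^{\mathrm{in}}}
\newcommand{\lout}{\ell^{\mathrm{out}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
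\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{trace}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The limiting regularisation path and exact risk of\\
conjugate gradient estimators in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact asymptotic prediction risk of conjugate gradients, or partial least squares, along the regularisation path in the nonparametric regime, where the number of iterations diverges. After a computable time change, this non-linear method is asymptotically equivalent to a linear one: gradient flow with an additional, deterministic inertia term. The result holds whenever the rescaled bias and degrees of freedom of gradient flow converge to a regular limit. It covers all summable power-law spectra with power-law signals, penalised and unpenalised iterations, and, for the latter, the out-of-sample loss. The proof rests on a finite-sample variational principle: among all gradient descent schedules with a given sum of step sizes, interpolated conjugate gradients come closest to the least squares solution. For isotropic signals we find the efficiency of conjugate gradients in closed form. With eigenvalues $j^{-2}$, the best iterate has $\log(2+\sqrt3)\approx1.317$ times the risk of the best ridge estimator, against $1.027$ for gradient flow. For very smooth signals, conjugate gradients are strictly better than gradient flow.
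\end{abstract}

\section{Introduction}

When stopped before convergence, the conjugate gradient (CG) algorithm \cite{HesSti} is a regression estimator in its own right, known as partial least squares. How it compares with ridge regression (RR) has been discussed at least since Frank and Friedman \cite{FraFri}. The question is difficult because CG applies to the data a polynomial filter that is itself fitted to the data. Existing statistical theory therefore mostly gives bounds up to constants, see \cite{Nem,Han} for deterministic noise and \cite{BlaKra,HucRei} for random noise. Our starting point is the work of Hucker, Rei\ss{} and Stark \cite{HRS}. They measure the progress of CG by the slope of its residual polynomial at zero, and bound its risk by that of gradient flow (GF) at a corresponding time. Their factor exceeds $25$ and depends on the spectrum. In their experiments, however, the minimal errors of CG, gradient descent and RR are close, with CG slightly behind in one example and ahead in the other. They leave open bounds in the converse direction and tight bounds for the pure prediction loss of penalised CG. Here we identify the limit of the CG path itself, which gives exact answers in the nonparametric regime.

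We work in the linear model
\begin{equation*}
y=X\beta_0+\eps,\qquad X\in\R^{n\times p}.
\end{equation*}
Given $X$, the errors $\eps_i$ are independent and centred with variance $\sigma^2$ and fourth moments at most $C\sigma^4$. All quantities except $C$ may depend on $n$. CG is started at zero and applied to
\begin{equation*}
\mathcal E_\lambda(\beta)=\tfrac1{2n}\norm{y-X\beta}^2+\tfrac\lambda2\norm\beta^2,\qquad\lambda\ge0,
\end{equation*}
and an estimator is judged by its pure prediction loss $\lin(\hat\beta)=\frac1n\norm{X(\hat\beta-\beta_0)}^2$. In the nonparametric regime, bias and variance balance at eigenvalues of some order $a_n$, and the effective dimension $d_n$ at this scale tends to infinity. The standard example has eigenvalues $j^{-\alpha}$ with $\alpha>1$.

Our main result, Theorem~\ref{ThmMain}, states that CG is then equivalent to a linear estimator with a deterministic filter, up to an error that is negligible against the risk $\sigma^2d_n/n$. Loss and risk converge along the path with their exact constants. For $\lambda=0$ so does the loss of the best iterate, and for power laws the limiting filter is that of the equation
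\begin{equation}\label{EqFlow}
\frac{t}{\kappa(a_nt)}\,\ddot\beta(t)+\dot\beta(t)=-\nabla\mathcal E_0(\beta(t)),\qquad\beta(0)=0,
\end{equation}
which we call the \emph{conjugate gradient flow}. The function $\kappa$ is deterministic and bounded away from zero and infinity. To first order, the whole non-linearity of CG thus consists in choosing the clock and the inertia $t/\kappa$. The inertia does not vanish, so the CG and GF paths remain distinct in the limit. Proposition~\ref{PropOut} transfers the result to random design and out-of-sample loss, and Corollary~\ref{CorHoldout} shows that a data-driven iterate attains the oracle constant.

For linear methods, precise risk formulas and comparisons are well developed \cite{AliKolTib,WuEtAl,Che}. For CG, the exact asymptotics that we know of are of two kinds. In the proportional regime of random matrix theory, the spectral measure of the data converges with its moments, and the iterates converge one by one \cite{PaqTro,DinTro}; see \cite{LuGooHu} for Krylov estimators in this regime. For noiseless problems whose spectral measure is an exact continuous power law, the residual polynomials are Jacobi polynomials \cite{VelYar,CunEtAl}. Neither approach applies here. Our spectral measure is discrete and random, its rescaled moments diverge, and signal and noise contribute different power laws of equal strength.

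We get around this by never fixing the degree of a polynomial. Theorem~\ref{ThmVar} shows that CG at a given time minimises a quadratic functional over a compact class of entire functions that does not depend on the data. That a CG iterate can be written as a gradient descent schedule is known \cite[Theorem~15]{AgaGoeZha}. Its optimality among schedules of arbitrary length with the same sum of step sizes appears to be new. Convergence of the filters follows from it. To obtain convergence of the risk we must also exclude a random error from the large eigenvalues, which can really occur. This is done in Lemma~\ref{LemTail} and Proposition~\ref{PropDensity}.

Several ingredients are borrowed. The interpolation between iterates is from \cite{HucRei}. The slope at zero as a regularisation parameter goes back to \cite{Nem,Han}, and its use as a clock for the whole path is from \cite{HRS}. The identities of Section~\ref{SecPrelim} are classical in substance \cite{HesSti,Han}, and \eqref{EqString} is the equation of a Krein string in a different coordinate. Accordingly, the convergence statement in Proposition~\ref{PropCont} is a version of the continuity theorems of Kasahara \cite{Kas} and Kotani \cite{Kot}, and is related to hard edge universality for orthogonal polynomials \cite{EicLukWor}. Our proof uses no inverse spectral theory.

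Section~\ref{SecAnalysis} contains the analysis and the main results. Exact efficiencies are computed in Section~\ref{SecEff}, and Section~\ref{SecConclusion} discusses what remains open.

\section{Conjugate gradients, gradient flow and intrinsic time}\label{SecPrelim}

We write $\Sh=\frac1nX^\top X$, $\Sh_\lambda=\Sh+\lambda I_p$ and $b=\frac1nX^\top y$. The eigenvalues and orthonormal eigenvectors of $\Sh$ are $s_j$ and $v_j$, and $\Sh_0^{-1}$ means the pseudoinverse. The symbol $\lesssim$ hides constants that do not depend on $n$. A residual filter $F$ with $F(0)=1$ defines the estimator
\begin{equation*}
\hat\beta[F]=\Sh_0^{-1}(I_p-F(\Sh))b .
\end{equation*}
Gradient flow has the filter $e^{-tx}$, ridge regression has $\lambda/(\lambda+x)$, and gradient descent with step sizes $\eta_i$ has $\prod_i(1-\eta_ix)$.

Call a measure $\mu$ \emph{discrete} if it consists of finitely many atoms in $(0,\infty)$, say $m$. For $k\le m$ let $P_k$ be the polynomial of degree $k$ with $P_k(0)=1$ that is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. Its zeros are positive, and $P_m$ vanishes on the support of $\mu$. For the spectral measure $\mu=\sum_j\scapro b{v_j}^2\delta_{s_j}$ of the data, $\hat\beta[P_k]$ is the $k$-th CG iterate for $\mathcal E_0$, see \cite[Chapter~2]{Han}. For $k<m$ put
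\begin{equation*}
M_k=\sum_{j\le k}\norm{P_j}_\mu^{-2},\qquad D_k=\frac1{M_k}\sum_{j\le k}\frac{P_j}{\norm{P_j}_\mu^2},
\end{equation*}
where $\norm\cdot_\mu$ is the norm of $L^2(\mu)$. Note that $D_k(0)=1$.

\begin{lemma}\label{LemPoly}
Let $j,k<m$.
\begin{enumerate}[(i)]
\item $\int D_kQ\,d\mu=Q(0)/M_k$ for all polynomials $Q$ of degree at most $k$.
\item There is $\Delta_k>0$ with $P_{k+1}=P_k-\Delta_kxD_k$, and $\int xD_jD_k\,d\mu=\mathbf 1(j=k)/(M_k\Delta_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for $Q=P_0,\dots,P_k$. The polynomial $(P_k-P_{k+1})/x$ has degree $k$ and is orthogonal to $xQ$ whenever $\deg Q<k$. This determines it up to a factor, and $D_k$ has the same property by (i). So it equals $\Delta_kD_k$ for some $\Delta_k$, and $\Delta_k\int xD_k^2\,d\mu=\int(P_k-P_{k+1})D_k\,d\mu=1/M_k$. For $j<k$ apply (i) to $Q=xD_j$.
\end{proof}

The \emph{intrinsic time} of the $k$-th iterate is $\rho_k=\abs{P_k'(0)}=\Delta_0+\dots+\Delta_{k-1}$. For $t\in[\rho_k,\rho_{k+1})$ we set
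\begin{equation*}
R_t=P_k-(t-\rho_k)xD_k,\qquad V_t=D_k,\qquad M(t)=M_k,\qquad w(t)=1/M_k .
\end{equation*}
Thus $R_t$ interpolates linearly between $P_k$ and $P_{k+1}$, and $R_t'(0)=-t$. For $t\ge\rho_m$ let $R_t(x)=P_m(x)e^{-(t-\rho_m)x}$ and $w(t)=0$. The function $w$ is non-increasing. We use the convention $M(0-)=0$.

\begin{lemma}\label{LemPath}
For $t<\rho_m$ and $z\in\C$,
\begin{equation}\label{EqString}
R_t(z)=1-z\int_0^tV_s(z)\,ds,\qquad V_s(z)=w(s)\int_{[0,s]}R_u(z)\,dM(u).
\end{equation}
For all $0\le s\le t$,
\begin{align}
\int R_t^2x^{-2}\,d\mu&=2\int_t^\infty(u-t)w(u)\,du,\label{EqEuclid}\\
\int(R_s-R_t)^2x^{-1}\,d\mu&=\sum_{k<m}\frac{\abs{[s,t]\cap[\rho_k,\rho_{k+1}]}^2}{M_k\Delta_k}\le\int_s^tw(u)\,du.\label{EqIncr}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{EqString} restates the definitions. On the support of $\mu$ we have $R_t=x\int_{t\wedge\rho_m}^{\rho_m}V_u\,du$. Lemma~\ref{LemPoly}(i) gives $\int V_uV_{u'}\,d\mu=w(u\vee u')$ and hence \eqref{EqEuclid}. Lemma~\ref{LemPoly}(ii) gives \eqref{EqIncr}.
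\end{proof}

A penalty $\lambda$ shifts the spectral measure by $\lambda$. The residual polynomials for $\mathcal E_\lambda$, applied to $\Sh_\lambda$, are therefore $P_k(\Sh)/P_k(-\lambda)$. As $t$ runs from $\rho_k$ to $\rho_{k+1}$, the polynomial $R_t/R_t(-\lambda)$ runs through the convex combinations of $P_k/P_k(-\lambda)$ and $P_{k+1}/P_{k+1}(-\lambda)$. Hence
\begin{equation}\label{EqPenCG}
\cg_\lambda(t)\coloneqq\Sh_\lambda^{-1}\Big(I_p-\frac{R_t(\Sh)}{R_t(-\lambda)}\Big)b,\qquad t\ge0,
\end{equation}
parametrises the penalised CG regularisation path of \cite{HRS}. Its $k$-th iterate is $\cg_\lambda(\rho_k)$, and from time $\rho_m$ on it equals the ridge estimator. Note that $R_t(-\lambda)\ge1$.

\section{Error analysis}\label{SecAnalysis}

\subsection{Conjugate gradients as the best step size schedule}

For $t\ge0$ let $\cF_t$ be the class of entire functions
\begin{equation*}
F(z)=e^{-cz}\prod_{i\ge1}(1-\eta_iz),\qquad c\ge0,\quad\eta_1\ge\eta_2\ge\dots\ge0,\quad c+\sum_i\eta_i=t.
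\end{equation*}
It contains the filter of gradient flow at time $t$ and the filters of all gradient descent schedules whose step sizes sum to $t$. We have $F(z)=e^{-tz}\prod_i(1-\eta_iz)e^{\eta_iz}$ with $\eta_i\le t/i$. Since $(1-u)e^u=1+\mathcal O(u^2)$, the class $\cF_t$ is compact under locally uniform convergence. Every $F\in\cF_t$ satisfies
\begin{equation}\label{EqFbounds}
\abs{F(z)}\le e^{t\abs z}\ \text{ on }\C,\qquad1-tx\le F(x)\le e^{-tx}\ \text{ on }[0,1/t].
\end{equation}

\begin{theorem}\label{ThmVar}
For every discrete $\mu$ and $t\ge0$, the filter $R_t$ belongs to $\cF_t$ and minimises $\int F^2x^{-2}\,d\mu$ over $F\in\cF_t$. For $t<\rho_m$ it is the only minimiser. In regression terms,
\begin{equation*}
\norm{\cg_0(t)-\Sh_0^{-1}b}=\min_{F\in\cF_t}\norm{\hat\beta[F]-\Sh_0^{-1}b}.
\end{equation*}
\end{theorem}

\begin{proof}
The cases $t=0$ and $t\ge\rho_m$ are clear. Let $0<t<\rho_m$ and let $F$ be a minimiser, which exists by compactness. Since $\rho_m$ is the sum of the reciprocal support points, $F$ does not vanish on the whole support.

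If $c>0$, multiply $F$ by $(1-\eta x)e^{\eta x}$ for a small $\eta>0$. If infinitely many $\eta_i$ are positive, replace two small ones by their sum. Either operation stays in $\cF_t$ and multiplies $F$ on the support by a factor in $(0,1)$, contradicting minimality. Hence $F=\prod_{i=1}^{k+1}(1-\eta_ix)$ for some $k\ge0$ and positive $\eta_i$.

Put $\eta_{k+2}=0$ and $F_{ij}=F/((1-\eta_ix)(1-\eta_jx))$ for $i<j\le k+2$. The polynomial $F+\delta x^2F_{ij}$ lies in $\cF_t$ whenever $-\eta_i\eta_j\le\delta\le(\eta_i-\eta_j)^2/4$. Differentiating at $\delta=0$ gives
\begin{equation}\label{EqKKT}
\int FF_{ij}\,d\mu\le0\ \text{ if }\eta_i\eta_j>0,\qquad\int FF_{ij}\,d\mu\ge0\ \text{ if }\eta_i\ne\eta_j .
\end{equation}
If $\eta_i=\eta_j>0$, then $FF_{ij}=(1-\eta_ix)^2F_{ij}^2$ has a positive integral, which is excluded. So the $\eta_i$ are distinct, and $F$ is orthogonal to $F_{12},\dots,F_{1,k+1}$. These form a Lagrange basis of the polynomials of degree less than $k$. As $F\ne0$ in $L^2(\mu)$, we conclude that $k<m$ and
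\begin{equation*}
F=(1-\gamma)P_k+\gamma P_{k+1}\quad\text{for some }\gamma\in\R .
\end{equation*}
The leading coefficients of $F$ and $P_{k+1}$ both have sign $(-1)^{k+1}$, so $\gamma>0$. The polynomials $F_{1,k+2}$ and $P_k$ have degree $k$ and leading coefficients of the same sign, so $\int FF_{1,k+2}\,d\mu$ is a positive multiple of $1-\gamma$. Now \eqref{EqKKT} gives $\gamma\le1$. Thus $F$ lies on the interpolated path, and $F'(0)=-t$ forces $F=R_t$.
\end{proof}

\subsection{Convergence of the conjugate gradient filters}

From now on we consider measures $\mu$ on $[0,\infty)$ whose Laplace transform $\Lambda_\mu(u)=\int e^{-ux}\,d\mu$ is finite for all $u>0$. We write $\mu_n\to\mu$ if $\Lambda_{\mu_n}(u)\to\Lambda_\mu(u)$ for all $u>0$. Equivalently, $e^{-ux}\mu_n\to e^{-ux}\mu$ weakly for all $u>0$. Every such $\mu$ is a limit of discrete measures.

The functional in Theorem~\ref{ThmVar} will diverge at $x=0$ in the limit, so we subtract its value at gradient flow. For $F\in\cF_t$ put
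\begin{equation*}
j_F(x)=\frac{F(x)^2-e^{-2tx}}{x^2},\qquad J_\mu(F)=\int j_F\,d\mu,\qquad G_\mu(t)=\inf_{F\in\cF_t}J_\mu(F).
\end{equation*}
The function $j_F$ is entire and depends continuously on $F$. With $q(F)\coloneqq\sum_i\eta_i^2=t^2-F''(0)\le t^2$ we have
\begin{equation}\label{Eqj}
j_F(x)\ge-4q(F)e^{-2tx},\qquad x\ge0.
\end{equation}
This is trivial if $4q(F)x^2\ge1$. Otherwise all $\eta_ix\le1/2$, and it follows from $\log(1-u)\ge-u-u^2$ on $[0,1/2]$. In particular $-4t^2\Lambda_\mu(2t)\le G_\mu(t)\le0$. For discrete $\mu$, Theorem~\ref{ThmVar} and \eqref{EqEuclid} yield
\begin{equation}\label{EqG}
G_\mu''(t)=2w(t)-4\Lambda_\mu(2t)
\end{equation}
in the sense of distributions on $(0,\infty)$. So the minimal value determines $w$, and $w$ determines the minimiser through \eqref{EqString}.

\begin{proposition}\label{PropCont}
Let $\mu_n\to\mu$ with discrete $\mu_n$, and let $w_n$, $M_n$, $R^n_t$ be the quantities belonging to $\mu_n$.
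\begin{enumerate}[(i)]
\item Equation \eqref{EqG} defines a right-continuous, non-increasing function $w\ge0$ on $(0,\infty)$, and $w_n\to w$ at its continuity points.
\item If $w>0$ on $(0,\infty)$, then \eqref{EqString} with $M=1/w$ and $M(0)=M(0+)$ has a unique continuous solution $R_t(z)$. Moreover, $R^n_t(z)\to R_t(z)$ locally uniformly on $[0,\infty)\times\C$, $R_t\in\cF_t$ and $J_\mu(R_t)=G_\mu(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $G_n=G_{\mu_n}$. Locally on $(0,\infty)$, these functions are uniformly bounded, and by \eqref{EqG} their second derivatives are uniformly bounded from below. Hence they are locally equi-Lipschitz. Fix $t>0$.

Along any subsequence we can extract $R^n_t\to F\in\cF_t$. The non-negative functions $j_{R_t^n}+4t^2e^{-2tx}$ converge locally uniformly, and $\mu_n\to\mu$ vaguely. Therefore, along this subsequence,
\begin{equation}\label{EqLiminf}
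\liminf_nG_n(t)=\liminf_nJ_{\mu_n}(R^n_t)\ge J_\mu(F)\ge G_\mu(t).
\end{equation}
Conversely, take any $F\in\cF_t$ and $\eta>0$. Then $F_\eta(x)=e^{-\eta x}F(x)$ lies in $\cF_{t+\eta}$, and $j_{F_\eta}=e^{-2\eta x}j_F$. This function decays exponentially because $\log\abs{F(x)}\le\sum_i\log(1+\eta_ix)=o(x)$ as $x\to\infty$. By the Lipschitz property,
\begin{equation*}
\limsup_nG_n(t)\le\lim_nJ_{\mu_n}(F_\eta)+\mathcal O(\eta)=\int e^{-2\eta x}j_F\,d\mu+\mathcal O(\eta).
\end{equation*}
Let $\eta\downarrow0$ and take the infimum over $F$. This proves $G_n\to G_\mu$, locally uniformly. By \eqref{EqG} the non-increasing functions $w_n$ converge as distributions, and (i) follows.

(ii) On any bounded time interval, $w_n>0$ for large $n$, so that \eqref{EqString} holds for $\mu_n$. Since $V^n_s$ is a convex combination of the $R^n_u$, $u\le s$, we have $\abs{V^n_s(z)}\le e^{s\abs z}$. Thus the functions $R^n_t(z)$ are locally bounded and equicontinuous. At each continuity point $s$ of $w$, the measures $dM_n$ converge weakly to $dM$ on $[0,s]$. By dominated convergence every limit point of $(R^n)$ solves \eqref{EqString}. For two solutions, $\delta(t)=\sup_{u\le t}\abs{R_u(z)-\tilde R_u(z)}$ satisfies $\delta(t)\le\abs z\int_0^t\delta(s)\,ds$ and so vanishes. The last two claims follow from compactness and \eqref{EqLiminf}.
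\end{proof}

In this way $w$ and $R_t$ are attached to the limit $\mu$, independently of the approximating sequence. Locally uniform convergence says nothing about eigenvalues that escape to infinity, where the polynomials $R^n_t$ may be huge. We control them by the following condition, which says that no single CG step has positive length in the limit.

\begin{definition}
The measure $\mu$ is \emph{regular} if $w$ is strictly decreasing on $(0,\infty)$.
\end{definition}

\begin{lemma}\label{LemTail}\leavevmode
\begin{enumerate}[(i)]
\item For discrete $\mu$ and $t>0$ we have $\int_{x>1/t}R_t^2x^{-1}\,d\mu\le10\,t\Lambda_\mu(t)$.
\item Let $\mu$ be regular and $T\subset(0,\infty)$ compact. There are numbers $\omega(K)$, depending only on $\mu$ and $T$ and tending to zero as $K\to\infty$, such that for all discrete $\mu_n\to\mu$
\begin{equation*}
\limsup_n\,\sup_{t\in T}\int_{x>K}(R^n_t)^2x^{-1}\,d\mu_n\le\omega(K),\qquad\sup_{t\in T}\int_{x>K}R_t^2x^{-1}\,d\mu\le\omega(K).
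\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use \eqref{EqIncr} and \eqref{EqEuclid}, and then Theorem~\ref{ThmVar} at time $t/2$ and \eqref{Eqj} at time $t$:
\begin{equation*}
\int\frac{R_t^2}x\,d\mu\le\int_t^\infty w(u)\,du\le\int\frac{R_{t/2}^2-R_t^2}{tx^2}\,d\mu\le\int\frac{e^{-tx}-e^{-2tx}}{tx^2}\,d\mu+4t\Lambda_\mu(2t).
\end{equation*}
The last integrand is at most $e^{-tx}/x$. On $(0,1/t]$ we have $(e^{-tx}-R_t^2)/x\le2t\le2ete^{-tx}$ by \eqref{EqFbounds}, and on $(1/t,\infty)$ we have $e^{-tx}/x\le te^{-tx}$. The claim follows from $2e+4\le10$.

(ii) Let $\delta>0$ and $m_n(t)=M_n(t+\delta)-M_n(t)$. Since $M$ is finite and strictly increasing, Proposition~\ref{PropCont}(i), applied on a fine finite grid, gives $\inf_{t\in T}m_n(t)\ge c_\delta>0$ for large $n$. Here $c_\delta$ depends only on $\mu$, $T$ and $\delta$. Consider the average
\begin{equation*}
\bar R=\frac1{m_n(t)}\int_{(t,t+\delta]}R^n_u\,dM_n(u)=\frac1{m_n(t)}\sum_{k:\,t<\rho_k\le t+\delta}\frac{P_k}{\norm{P_k}_{\mu_n}^2},
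\end{equation*}
with $P_k$ and $\rho_k$ belonging to $\mu_n$. Orthogonality gives $\int\bar R^2\,d\mu_n=1/m_n(t)$. Convexity and \eqref{EqIncr} give $\int(R^n_t-\bar R)^2x^{-1}\,d\mu_n\le\delta w_n(t)$. Consequently
\begin{equation*}
\int_{x>K}(R^n_t)^2x^{-1}\,d\mu_n\le2\delta w_n(t)+\frac2{Kc_\delta}.
\end{equation*}
Take $\omega(K)=\inf_\delta\{2\delta w(\frac12\min T)+2/(Kc_\delta)\}$. The bound for $\mu$ follows by lower semicontinuity, as in \eqref{EqLiminf}.
\end{proof}

Regularity can be read off from the density of $\mu$. Let $\phi_h(u)=\sum_{j\ge0}\frac{\Gamma(h)u^j}{j!\,\Gamma(h+j)}$.

\begin{proposition}\label{PropDensity}
Let $\mu(dx)=f(x)\,dx$ with a positive $f\in C^1(0,\infty)$ such that
\begin{equation*}
0<h_-\le h(x)\coloneqq1+xf'(x)/f(x)\le h_+<\infty .
\end{equation*}
Then $\mu$ is regular, $w$ is locally Lipschitz, and $\kappa(t)\coloneqq-tw'(t)/w(t)\in[h_-^2/h_+,\,h_+^2/h_-]$ almost everywhere. For $f(x)=cx^{h-1}$ with constants $c,h>0$,
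\begin{equation}\label{EqPure}
w(t)=c\,\Gamma(h)\Gamma(h+1)(ht)^{-h},\qquad R_t(z)=\phi_h(-htz).
\end{equation}
\end{proposition}

\begin{proof}
We may choose the approximating sequence. The measure $\mu^N=e^{-x/N}\mu$ has exponential moments. Its Gaussian quadrature with $m$ nodes is discrete, has the same moments up to order $2m-1$, and converges weakly to $\mu^N$ as $m\to\infty$ because the moment problem is determinate. For $m=m_N>N^2+1$ large enough these quadratures converge to $\mu$ as $N\to\infty$. Their quantities $P_k,D_k,M_k,\Delta_k$ with $k\le N^2$ can be computed from $\mu^N$.

The function $xf(x)$ tends to zero at $0$ and grows at most polynomially. Integrating the derivative of $xQ^2fe^{-x/N}$ over $(0,\infty)$ therefore gives, for every polynomial $Q$,
\begin{equation}\label{EqVirial}
\frac1N\int xQ^2\,d\mu^N=\int(hQ^2+2xQQ')\,d\mu^N .
\end{equation}
For $Q=D_k$ the term with $xQ'$ vanishes by Lemma~\ref{LemPoly}(i), and Lemma~\ref{LemPoly} yields
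\begin{equation}\label{EqSteps}
h_-\le(N\Delta_k)^{-1}\le h_+ .
\end{equation}
Next take $Q=P_k/\norm{P_k}^2=M_kD_k-M_{k-1}D_{k-1}$. Then $\int Q^2\,d\mu^N=M_k-M_{k-1}$ and $\int xQQ'\,d\mu^N=k\int Q^2\,d\mu^N$. So \eqref{EqVirial} becomes
\begin{equation}\label{EqMasses}
\frac{M_k}{N\Delta_k}+\frac{M_{k-1}}{N\Delta_{k-1}}=(2k+\bar h_k)(M_k-M_{k-1})\quad\text{for some }\bar h_k\in[h_-,h_+].
\end{equation}
By \eqref{EqSteps} and \eqref{EqMasses}, up to factors $1+\mathcal O(1/k)$ that are uniform in $N$,
\begin{equation*}
k\log\frac{M_k}{M_{k-1}}\in[h_-,h_+],\qquad k\log\frac{\rho_k}{\rho_{k-1}}\in\Big[\frac{h_-}{h_+},\frac{h_+}{h_-}\Big].
\end{equation*}
Fix $0<s<t$. The indices with $\rho_k\in(s,t]$ satisfy $Nh_-s\le k\le Nh_+t$. Summing over them gives
\begin{equation}\label{EqwN}
(s/t)^{h_+^2/h_-}+o(1)\le w_N(t)/w_N(s)\le(s/t)^{h_-^2/h_+}+o(1),\qquad N\to\infty .
\end{equation}
Also $w_N(t)=\int V_t^2\,d\mu^N\ge\frac14\mu^N([0,1/(2t)])$ by \eqref{EqString} and \eqref{EqFbounds}, so the limit $w$ is positive. The first assertions follow from \eqref{EqwN} and Proposition~\ref{PropCont}(i).

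For $f=cx^{h-1}$, the two identities give $\rho_k=k/(Nh)$ and $M_k=(1+h/k)M_{k-1}$. Hence
\begin{equation}\label{EqLaguerre}
M_k=\frac{1}{c\,N^h\Gamma(h)}\cdot\frac{\Gamma(k+h+1)}{k!\,\Gamma(h+1)},
\end{equation}
and the formula for $w$ follows. With $M(t)$ proportional to $t^h$, the series $\phi_h(-htz)$ solves \eqref{EqString} term by term.
\end{proof}

\begin{remark}\label{RemFlow}
Under the conditions of Proposition~\ref{PropDensity}, differentiating \eqref{EqString} gives
\begin{equation*}
\frac t{\kappa(t)}\,\partial_t^2R_t(z)+\partial_tR_t(z)+zR_t(z)=0 .
\end{equation*}
So $\beta(t)=\hat\beta[R_{a_nt}(\cdot/a_n)]$ solves \eqref{EqFlow}. Gradient flow corresponds formally to $\kappa=\infty$. For a pure power we have $\kappa\equiv h$, and $t=\tau^2/(4h)$ turns \eqref{EqFlow} into $\beta''+\frac{2h-1}\tau\beta'=-\nabla\mathcal E_0(\beta)$, the equation that models Nesterov's method in \cite{SuBoyCan}.
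\end{remark}

\subsection{Main results}

Let the design be deterministic for the moment. Our assumption says that the squared bias and the degrees of freedom of gradient flow have scaling limits.

\begin{assumption}\label{Ass}
There are $a_n>0$, $d_n\to\infty$ and measures $\mA,\mS$ on $[0,\infty)$ such that, with $r_n=\sigma^2d_n/n$, for all $u>0$
\begin{align*}
r_n^{-1}\scapro{\beta_0}{\Sh e^{-u\Sh/a_n}\beta_0}&\to\int e^{-ux}\,d\mA<\infty,\\
d_n^{-1}\trace\big(I_p-e^{-u\Sh/a_n}\big)&\to\int\frac{1-e^{-ux}}x\,d\mS<\infty .
\end{align*}
The penalty is $\lambda=\theta a_n$ for a fixed $\theta\ge0$. If $\theta>0$, the ridge bias converges as well:
$r_n^{-1}\norm{a_n\Sh^{1/2}\Sh_{a_n}^{-1}\beta_0}^2\to\int(1+x)^{-2}\,d\mA<\infty$.
\end{assumption}

The limiting spectral measure and the limiting risk of a filter $F$ are
\begin{equation*}
\mu=x\mA+\mS,\qquad\cR(F)=\int F^2\,d\mA+\int\frac{(1-F)^2}x\,d\mS .
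\end{equation*}
With the filters $R_t$ attached to $\mu$, define
\begin{equation*}
Q_t=\frac{R_t}{R_t(-\theta)},\qquad F_t(x)=\frac{\theta+xQ_t(x)}{\theta+x},\qquad L(t)=\cR(F_t).
\end{equation*}
For $\theta=0$ this is simply $F_t=R_t$. For $K\ge1$ let $\chi_K(x)=1\wedge(2-x/K)_+$ and
\begin{equation*}
\bar\beta^K(t)=\Sh_\lambda^{-1}\big(I_p-(\chi_KQ_t)(\Sh/a_n)\big)b .
\end{equation*}
This estimator is linear in $y$. It applies the limiting filter to the eigenvalues below $Ka_n$ and agrees with the minimiser of $\mathcal E_\lambda$ above $2Ka_n$.

\begin{theorem}\label{ThmMain}
Grant Assumption~\ref{Ass}, let $\mu$ be regular, and let $T\subset(0,\infty)$ be compact.
\begin{enumerate}[(a)]
\item There is a deterministic sequence $K_n\to\infty$ such that
\begin{equation*}
\sup_{t\in T}\norm[\big]{\Sh_{a_n}^{1/2}\big(\cg_\lambda(t/a_n)-\bar\beta^{K_n}(t)\big)}^2=o_P(r_n).
\end{equation*}
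\item The function $L$ is finite and continuous on $(0,\infty)$, and
\begin{equation*}
\sup_{t\in T}\abs[\big]{r_n^{-1}\lin\big(\cg_\lambda(t/a_n)\big)-L(t)}\xrightarrow{P}0 .
\end{equation*}
Moreover, $r_n^{-1}\E[\lin(\cg_\lambda(t/a_n))]\to L(t)$ for every $t>0$.
\item Let $\theta=0$ and suppose that $L(t)\to\infty$ as $t\to0$ and as $t\to\infty$. Then each of
\begin{equation*}
\min_k\lin\big(\cg_0(\rho_k)\big),\qquad\inf_{t\ge0}\lin\big(\cg_0(t)\big),\qquad\inf_{t\ge0}\E\big[\lin\big(\cg_0(t)\big)\big]
\end{equation*}
equals $(\min L+o_P(1))\,r_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Regularity cannot be dropped. Let $\beta_0=0$, let the errors be Gaussian, and let $\Sh$ have the eigenvalue $1$ with multiplicity $d_n$ and one further eigenvalue $\sqrt{d_n}$. Assumption~\ref{Ass} holds with $a_n=1$, $\theta=0$, $\mA=0$ and $\mS=\delta_1$. Let $Z\sim N(0,1)$ be the standardised noise in the top eigendirection. The first CG step has length $\rho_1=(1+Z^2)^{-1}+o_P(1)$, and for $t\le\rho_1$ the loss is $(t^2(1+Z^2)+o_P(1))r_n$. A single eigenvalue, which is negligible for gradient flow, keeps the CG loss random in the limit.
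\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
\emph{Step 1: the spectral measure.} For $s_j>0$ put
\begin{equation*}
x_j=\frac{s_j}{a_n},\qquad g_j=\sqrt{\frac{s_j}{r_n}}\,\scapro{\beta_0}{v_j},\qquad\xi_j=\frac{\scapro\eps{Xv_j}}{n\sqrt{s_jr_n}} .
\end{equation*}
The $\xi_j$ are uncorrelated with variance $1/d_n$, and $\scapro b{v_j}^2=r_ns_j(g_j+\xi_j)^2$. The CG filter at time $t/a_n$ is therefore $R^n_t(\cdot/a_n)$, where $R_t^n$ belongs to $\mu_n=\sum_jx_j(g_j+\xi_j)^2\delta_{x_j}$. Let $\mA_n=\sum_jg_j^2\delta_{x_j}$ and $\mS_n=\sum_jx_j\xi_j^2\delta_{x_j}$. For any filter $F$,
\begin{equation}\label{EqLoss}
r_n^{-1}\lin\big(\hat\beta[F(\cdot/a_n)]\big)=\int F^2\,d\mA_n+\int\frac{(1-F)^2}x\,d\mS_n-2\sum_jF(x_j)(1-F(x_j))g_j\xi_j .
\end{equation}

Put $\psi(x)=e^{-x}$ if $\theta=0$ and $\psi(x)=(1+x)^{-2}$ if $\theta>0$. By assumption $\mA_n\to\mA$, and $\psi\mA_n\to\psi\mA$ weakly. Subtracting the trace condition at $u$ from that at $u+1$ shows that the Laplace transforms of $x^{-1}(1-e^{-x})\E\mS_n$ converge for all $u\ge0$. Hence $(1+x)^{-1}\E\mS_n\to(1+x)^{-1}\mS$ weakly. For symmetric $H$ we have $\Var(\eps^\top H\eps)\lesssim\sigma^4\trace(H^2)$. Thus, for continuous $\varphi$ with $\abs\varphi\lesssim(1+x)^{-1}$,
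\begin{equation}\label{EqLLN}
\Var\Big(\int\varphi\,d\mS_n\Big)\lesssim d_n^{-2}\sum_j\frac{x_j}{1+x_j}\lesssim d_n^{-1},\qquad\text{so}\quad\int\varphi\,d\mS_n\to\int\varphi\,d\mS\ \text{ in }L^2 .
\end{equation}
A cross term $\sum_j\varphi(x_j)g_j\xi_j$ with deterministic $\varphi$ has variance $d_n^{-1}\int\varphi^2\,d\mA_n$. It follows that $\Lambda_{\mu_n}(u)\to\Lambda_\mu(u)$ in probability for each $u>0$. Every subsequence has a further subsequence along which this holds almost surely for all rational $u$, and then by monotonicity for all $u$. So Proposition~\ref{PropCont} and Lemma~\ref{LemTail}(ii) hold in probability.

\emph{Step 2: linearisation.} Let $Q^n_t=R^n_t/R^n_t(-\theta)$. By \eqref{EqPenCG},
\begin{align*}
r_n^{-1}\norm[\big]{\Sh_{a_n}^{1/2}\big(\cg_\lambda(t/a_n)-\bar\beta^K(t)\big)}^2&=\int\frac{1+x}{(\theta+x)^2}(Q^n_t-\chi_KQ_t)^2\,d\mu_n\\
&\le2\int_{x\le2K}(1+x)\Big(\frac{Q^n_t-Q_t}{\theta+x}\Big)^2d\mu_n+4\int_{x>K}\frac{(R_t^n)^2}x\,d\mu_n .
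\end{align*}
The functions $(Q_t^n(z)-Q_t(z))/(\theta+z)$ are entire. By Proposition~\ref{PropCont}(ii) and the maximum principle they tend to zero locally uniformly in $(t,z)$. The supremum of the display over $T$ is thus at most $4\omega(K)+o_P(1)$. A diagonal argument gives (a).

\emph{Step 3: the loss.} The estimator $\bar\beta^K(t)$ has the deterministic rescaled filter $F=F^K_t=(\theta+x\chi_KQ_t)/(\theta+x)$, which is continuous and satisfies
\begin{equation}\label{EqTrunc}
F^2\lesssim\psi,\qquad(1-F)^2/x\lesssim(1+x)^{-1}.
\end{equation}
By \eqref{EqLoss} and Step~1, $r_n^{-1}\lin(\bar\beta^K(t))\to\cR(F^K_t)$ in probability. This is uniform on $T$, because $r_n^{-1}\norm{\Sh^{1/2}(\bar\beta^K(t)-\bar\beta^K(s))}^2\lesssim(t-s)^2\mu_n([0,2K])$. By the triangle inequality in $L^2$ and Lemma~\ref{LemTail}(ii),
\begin{equation*}
\sup_{t\in T}\abs[\big]{\cR(F_t^K)^{1/2}-L(t)^{1/2}}\le\omega(K)^{1/2}.
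\end{equation*}
So $L$ is finite and continuous. Together with Step~2, letting $K\to\infty$, this gives the uniform convergence in (b).

For the expectation fix $t$ and $K=1\vee1/t$. By \eqref{EqFbounds}, the random filter $(\theta+x\chi_KQ^n_t)/(\theta+x)$ satisfies \eqref{EqTrunc} with deterministic constants. Lemma~\ref{LemTail}(i) bounds the effect of the truncation, and we obtain
\begin{equation*}
r_n^{-1}\lin\big(\cg_\lambda(t/a_n)\big)\lesssim\int\psi\,d\mA_n+\int\frac{d\mS_n}{1+x}+\Lambda_{\mu_n}(t)\lesssim1+\int\frac{d\mS_n}{1+x}.
\end{equation*}
By \eqref{EqLLN} this is bounded in $L^2$. Uniform integrability completes the proof of (b).

\emph{Step 4: the oracle.} Let $e_n(t)^2=r_n^{-1}\lin(\cg_0(t/a_n))$. By the equality in \eqref{EqIncr}, the prediction distance between the estimators at the rescaled times $t$ and $1$ increases as $t$ moves away from $1$. Hence
\begin{equation}\label{EqOutside}
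e_n(t)\ge e_n(t_1)-2e_n(1)\qquad\text{if }t\ge t_1\ge1\text{ or }t\le t_1\le1 .
\end{equation}
Since $L$ is unbounded at both ends, (b) confines the infimum to a compact interval with probability tending to one. So $\inf_te_n(t)^2\to\min L$ in probability. The limit $M$ is strictly increasing, so every open interval contains a jump of $M_n$, that is an integer iterate, with probability tending to one. This gives the same limit for the minimum over $k$. Finally, $\inf_t\E[e_n(t)^2]$ has limit superior at most $\min L$ by (b), and limit inferior at least $\min L$ by Fatou's lemma.
\end{proof}

Step~4 also shows that the number of iterations needed to reach any time $t/a_n$, $t>0$, tends to infinity.

We turn to random design. Let the rows $X_i$ of $X$ be i.i.d.\ and centred with covariance matrix $\Sigma$, and sub-Gaussian in the sense that $\E^{1/k}[\abs{\scapro{X_i}v}^k]\lesssim\sqrt k\norm{\Sigma^{1/2}v}$ for all $v$ and $k\ge1$. Write $\Sigma_a=\Sigma+aI_p$ and $\lout(\hat\beta)=\norm{\Sigma^{1/2}(\hat\beta-\beta_0)}^2$. We use the following consequence of \cite[Theorem~9]{KolLou}. If $\Sigma'$ is the covariance matrix of a linear image of $X_i$, $\norm{\Sigma'}\le1$, and $\Sh'$ is its empirical version, then for $z\ge1$, with probability at least $1-e^{-z}$,
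\begin{equation}\label{EqKL}
\norm{\Sh'-\Sigma'}\lesssim\sqrt{(\trace\Sigma'+z)/n}+(\trace\Sigma'+z)/n .
\end{equation}

\begin{proposition}\label{PropOut}
Let Assumption~\ref{Ass} hold with $\theta=0$ and with $\Sigma$ in place of $\Sh$. Suppose that $\mu$ is regular, $\mS(\{0\})=0$, $d_n=o(n)$ and $\norm{a_n\Sigma^{1/2}\Sigma_{a_n}^{-1}\beta_0}=o(\sigma)$. Then Theorem~\ref{ThmMain}(a) and the statements about losses in (b) and (c) hold unconditionally. The uniform convergence in (b) also holds for $\lout$. If $p\lesssim n$, so do the statements about losses in (c).
\end{proposition}

\begin{proof}
Write $a=a_n$. We have $\trace(\Sigma\Sigma_a^{-1})\le\trace(I_p-e^{-\Sigma/a})\lesssim d_n$. So \eqref{EqKL} gives
$\delta_n\coloneqq\norm{\Sigma_a^{-1/2}(\Sh-\Sigma)\Sigma_a^{-1/2}}=o_P(1)$. For deterministic $v\in\C^p$, the bounds on the fourth moments give
\begin{equation}\label{EqMoments}
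\E\big[\norm{\Sigma_a^{-1/2}(\Sh-\Sigma)v}^2\big]\lesssim\tfrac{d_n}n\norm{\Sigma^{1/2}v}^2,\qquad\norm{\Sh^{1/2}v}=(1+o_P(1))\norm{\Sigma^{1/2}v}.
\end{equation}

We first verify Assumption~\ref{Ass} for $\Sh$, in probability. Let $\varphi(x)=1-e^{-ux}$, $Z_n=d_n^{-1}\trace\varphi(\Sh/a)$ and $Z_\infty=\int\varphi(x)x^{-1}\,d\mS$. On $\{\delta_n\le\delta\}$ we have $\Sh\ge(1-\delta)\Sigma-\delta aI_p$. By Weyl's inequality, $Z_n$ is then at least
\begin{equation*}
\int\varphi\big(((1-\delta)x-\delta)_+\big)x^{-1}\,d\mS+o(1).
\end{equation*}
The integral tends to $Z_\infty$ as $\delta\downarrow0$ because $\mS(\{0\})=0$. On the other hand, $\trace\varphi(\cdot)$ is concave, so $\limsup_n\E Z_n\le Z_\infty$. As $Z_n\ge0$, these two facts imply $Z_n\to Z_\infty$ in probability.

For the bias let $\mathcal C$ consist of the two rays $-1+(1\pm i)s$, $s\ge0$. On $\mathcal C$ we have $\abs{z-x}\ge(1+x)/\sqrt2$ for all $x\ge0$. Cauchy's formula gives
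\begin{equation*}
\big(e^{-u\Sh/a}-e^{-u\Sigma/a}\big)\beta_0=\frac1{2\pi i}\int_{\mathcal C}e^{-uz}(az-\Sh)^{-1}(\Sh-\Sigma)\,a(az-\Sigma)^{-1}\beta_0\,dz .
\end{equation*}
Here $\norm{\Sh_a^{1/2}(az-\Sh)^{-1}\Sh_a^{1/2}}\le\sqrt2$ and $\norm{a\Sigma^{1/2}(az-\Sigma)^{-1}\beta_0}=o(\sigma)$, uniformly on $\mathcal C$. With \eqref{EqMoments} and $\delta_n=o_P(1)$ we obtain
\begin{equation}\label{EqSemigroup}
\norm[\big]{\Sh_a^{1/2}\big(e^{-u\Sh/a}-e^{-u\Sigma/a}\big)\beta_0}^2=o_P(r_n).
\end{equation}
The second part of \eqref{EqMoments}, for $v=e^{-u\Sigma/a}\beta_0$, now gives the bias condition for $\Sh$. Conditioning on $X$ and passing to almost surely convergent subsequences proves the in-sample statements.

For $\lout$, let $\hat\beta^{\mathrm{GF}}$ be gradient flow at time $1/a$ and $v=e^{-\Sigma/a}\beta_0$. Then $\cg_0(t/a)-\beta_0=U_t-v$ with
\begin{equation*}
U_t=\big(\cg_0(t/a)-\hat\beta^{\mathrm{GF}}\big)+\big(\hat\beta^{\mathrm{GF}}-\E[\hat\beta^{\mathrm{GF}}\,|\,X]\big)+\big(e^{-\Sigma/a}-e^{-\Sh/a}\big)\beta_0 .
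\end{equation*}
In the norm $r_n^{-1/2}\norm{\Sh_a^{1/2}\cdot}$, the squares of the first two terms are $\int(1+x)x^{-2}(R_t^n-e^{-x})^2\,d\mu_n$ and $\int(1+x)x^{-2}(1-e^{-x})^2\,d\mS_n$. By Lemma~\ref{LemTail}, \eqref{EqFbounds}, \eqref{EqLLN} and \eqref{EqSemigroup}, $\sup_{t\in T}\norm{\Sigma_a^{1/2}U_t}^2=\mathcal O_P(r_n)$. Also $\norm{\Sigma^{1/2}v}^2\lesssim r_n$. Expand $\scapro{U_t-v}{(\Sh-\Sigma)(U_t-v)}$, and use $\delta_n=o_P(1)$ for the term quadratic in $U_t$ and \eqref{EqMoments} for the other two. This shows $\lout-\lin=o_P(r_n)$ along the path, uniformly on $T$.

If $p\lesssim n$, then \eqref{EqKL} for the whitened features gives $\Sh\le C'\Sigma$ for a constant $C'$, with probability tending to one. So $\lout\ge\lin/C'$, and \eqref{EqOutside} again confines the minimum to a compact interval.
\end{proof}

The oracle constant is attained by standard hold-out selection on a vanishing fraction of the sample.

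\begin{corollary}\label{CorHoldout}
In the setting of Proposition~\ref{PropOut}, let the $\eps_i/\sigma$ be uniformly sub-Gaussian and independent of $X$. Set aside $n'=o(n)$ observations, where $n'd_n/(n\log n)\to\infty$. Run CG on the rest, and let $\hat\beta$ be the iterate with the smallest validation error. Then $\lout(\hat\beta)\le(\inf L+o_P(1))\,r_n$.
\end{corollary}

\begin{proof}
Let $\ell_k$ be the out-of-sample loss of the $k$-th iterate. Proposition~\ref{PropOut} applies to the training sample, and the integer iterates become dense, so $\min_k\ell_k\le(\inf L+o_P(1))r_n$. Condition on the training sample, and apply Bernstein's inequality with a union bound over at most $n+1$ iterates. With probability tending to one, all mean validation errors equal
\begin{equation*}
\ell_k+\mathcal O\Big(\sqrt{\tfrac{\log n}{n'}}\,\big(\ell_k+\sigma\sqrt{\ell_k}\big)\Big)=(1+o(1))\ell_k+o(r_n),
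\end{equation*}
uniformly in $k$, up to an additive term that does not depend on $k$.
\end{proof}

\section{Exact efficiencies}\label{SecEff}

Fix $\sigma>0$, $\alpha>1$ and $\zeta>0$. Let the eigenvalues and signal coefficients be the first $p$ terms of fixed sequences with
\begin{equation*}
s_j=(1+o(1))j^{-\alpha},\qquad s_j\scapro{\beta_0}{v_j}^2=(1+o(1))j^{-1-\alpha\zeta},\qquad j\to\infty .
\end{equation*}
Put $d_n=(n/\sigma^2)^{1/(1+\alpha\zeta)}$ and $a_n=d_n^{-\alpha}$, and assume $p/d_n\to\infty$. Riemann sums and the substitution $x=(j/d_n)^{-\alpha}$ give Assumption~\ref{Ass} with
\begin{equation*}
\mA(dx)=\alpha^{-1}x^{\zeta-1}\,dx,\qquad\mS(dx)=\alpha^{-1}x^{-1/\alpha}\,dx,
\end{equation*}
for $\theta=0$, and for all $\theta>0$ if $\zeta<2$. The density of $\mu$ is $\alpha^{-1}(x^\zeta+x^{-1/\alpha})$, so Proposition~\ref{PropDensity} applies with $h_-=1-1/\alpha$ and $h_+=1+\zeta$. In the rest of this section $\theta=0$. By \eqref{EqFbounds}, $L(t)$ is bounded from below by a multiple of $t^{-\zeta}+t^{1/\alpha}$. Thus all parts of Theorem~\ref{ThmMain} apply. If the power laws are imposed on $\Sigma$, then Proposition~\ref{PropOut} applies. We compare the oracle constants
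\begin{equation*}
L^{\mathrm{CG}}=\min_{t>0}\cR(R_t),\qquad L^{\mathrm{GF}}=\min_{t>0}\cR(e^{-tx}),\qquad L^{\mathrm{RR}}=\inf_{t>0}\cR\big((1+tx)^{-1}\big).
\end{equation*}

Consider first $\zeta=1-1/\alpha$, where all coefficients $\scapro{\beta_0}{v_j}$ have the same size. The same limit arises, in probability, for random effects $\beta_0\sim N(0,I_p)$. Ridge regression is then the Bayes rule, so the next result is the exact price of using CG instead of the optimal estimator.

\begin{theorem}\label{ThmFlat}
Let $\zeta=h\coloneqq1-1/\alpha$, and let $u_h>0$ solve $\phi_h(u_h)=2$. Then
\begin{equation*}
\frac{L^{\mathrm{CG}}}{L^{\mathrm{RR}}}=\frac{\Gamma(h)}{\Gamma(2-h)}\,u_h^{1-h},\qquad\frac{L^{\mathrm{GF}}}{L^{\mathrm{RR}}}=\frac1{\Gamma(2-h)}\Big(\frac{2^h-1}h\Big)^h .
\end{equation*}
For $\alpha=2$ the first ratio equals $\log(2+\sqrt3)$.
\end{theorem}

\begin{proof}
Drop the common factor $\alpha^{-1}$, so that $\mA=\mS=\nu\coloneqq x^{h-1}dx$ and $\mu=(1+x)\nu$. The integrand of $\cR$ is minimised pointwise by $F=(1+x)^{-1}$, which gives $L^{\mathrm{RR}}=\Gamma(h)\Gamma(1-h)$. Further,
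\begin{equation*}
\cR(e^{-tx})=\Gamma(h)\Big((2t)^{-h}+\frac{2-2^{1-h}}{1-h}\,t^{1-h}\Big)
\end{equation*}
is minimal at $2t=h/(2^h-1)$. This proves the second formula.

For CG let $\nu_N\to\nu$ be the quadratures from the proof of Proposition~\ref{PropDensity}, with so many nodes that also $\int(1+x)^{-1}d\nu_N\to\int(1+x)^{-1}d\nu$. We mark the quantities belonging to $\nu_N$ and $\nu$ by $\circ$. The others belong to $\mu_N=(1+x)\nu_N\to\mu$. With $c_k=P_k^\circ(-1)/D_k^\circ(-1)$ we have
\begin{equation}\label{EqChristoffel}
(1+x)P_k=P_k^\circ+c_kxD_k^\circ,\qquad\rho_k=\rho_k^\circ+1-c_k .
\end{equation}
Indeed, the right-hand side of the first identity vanishes at $-1$, equals $1$ at $0$, and is $\nu_N$-orthogonal to all polynomials of degree less than $k$. The second identity follows by differentiating at $0$. Since $D_k^\circ-D_k^\circ(-1)$ is $1+x$ times a polynomial of degree less than $k$, Lemma~\ref{LemPoly}(i) gives
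\begin{equation*}
D_k^\circ(-1)\int P_k\,d\nu_N=\int P_kD_k^\circ\,d\nu_N=1/M_k^\circ .
\end{equation*}
Let $\cR_N$ be defined as $\cR$, with $\nu_N$ in place of $\nu$. Using $\int P_k(1-P_k)x^{-1}\,d\mu_N=0$, and then \eqref{EqChristoffel}, \eqref{EqString} and $\int V^\circ_s\,d\nu_N=w_N^\circ(s)$, we find
\begin{equation*}
\cR_N(P_k)=\int\Big(\frac{1-(1+x)P_k}x+2P_k\Big)d\nu_N=\int_0^{\rho_k^\circ}w_N^\circ(u)\,du+\frac{2-P_k^\circ(-1)}{M_k^\circ D_k^\circ(-1)} .
\end{equation*}

Now let $N\to\infty$ and $\rho_k^\circ\to s>0$, and put $\varphi(s)=\phi_h(hs)$. By Proposition~\ref{PropCont}, \eqref{EqPure} and \eqref{EqString}, $P_k^\circ(-1)\to\varphi(s)$ and $D_k^\circ(-1)\to\varphi'(s)$. Hence $\rho_k\to t(s)\coloneqq s+1-\varphi(s)/\varphi'(s)$. We have $t(0)=0$ and $t'=\varphi\varphi''/(\varphi')^2>0$. The series of $\varphi$ shows that $\varphi=\varphi'+s\varphi''/h$ and $\varphi''\le\frac h{h+1}\varphi'$, so that $t(s)\ge sh/(h+1)$. Thus $s\mapsto t(s)$ is a bijection of $(0,\infty)$.

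By Proposition~\ref{PropCont}, Lemma~\ref{LemTail}(ii) and the tightness of $(1+x)^{-1}\nu_N$, we get $\cR_N(P_k)\to L(t(s))$. By \eqref{EqLaguerre}, $w_N^\circ(u)$ is bounded by a multiple of $u^{-h}$, uniformly in $N$. Dominated convergence gives the entire risk curve:
\begin{equation}\label{EqCurve}
L(t(s))=\int_0^sw^\circ(u)\,du+\frac{2-\varphi(s)}{M^\circ(s)\varphi'(s)} .
\end{equation}
Its derivative in $s$ is $(\varphi-2)(M^\circ\varphi')'/(M^\circ\varphi')^2$, and $M^\circ\varphi'$ is strictly increasing. So the minimum is attained where $\varphi(s)=2$, that is at $hs=u_h$. By \eqref{EqPure} it equals $\Gamma(h)^2u_h^{1-h}/(1-h)$, which proves the first formula. Finally $\phi_{1/2}(u)=\cosh(2\sqrt u)$, so for $h=1/2$ the ratio is $2\sqrt{u_{1/2}}=\log(2+\sqrt3)$.
\end{proof}

Evaluating the formulas gives the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$\alpha=4/3$&$\alpha=2$&$\alpha=4$\\
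\midrule
$L^{\mathrm{CG}}/L^{\mathrm{RR}}$&$1.30$&$1.32$&$1.20$\\
$L^{\mathrm{GF}}/L^{\mathrm{RR}}$&$1.01$&$1.03$&$1.03$\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha=2$ the whole limiting path is elementary. With $\tau=\sqrt{2s}$, equations \eqref{EqChristoffel} and \eqref{EqCurve} give $t=\tau^2/2+1-\tau\coth\tau$ and
\begin{equation*}
R_t(x)=\frac{\cos(\tau\sqrt x)+\coth(\tau)\sqrt x\sin(\tau\sqrt x)}{1+x},\qquad\frac{L(t)}{L^{\mathrm{RR}}}=\tau+\frac{2-\cosh\tau}{\sinh\tau}.
\end{equation*}

In these examples CG loses against gradient flow. For smooth signals the order is reversed. Note that $L^{\mathrm{RR}}=\infty$ for $\zeta\ge2$, because ridge regression saturates.

\begin{theorem}\label{ThmSmooth}
For every $\alpha>1$ we have $\limsup_{\zeta\to\infty}L^{\mathrm{CG}}/L^{\mathrm{GF}}\le(2/e)^{1/\alpha}<1$.
\end{theorem}

\begin{proof}
The ratio is unchanged if we dilate $x$ and multiply the risk by a constant. So we may take $\mS=x^{-1/\alpha}dx$ and $\mA=c_\zeta x^{\zeta-1}dx$, where $h=\zeta+1>2$ and $c_\zeta=h^h/(\Gamma(h)\Gamma(h+1))$. All limits below are for $\zeta\to\infty$, and $C$ denotes constants depending only on $\alpha$. With $v_\alpha=\int(1-e^{-x})^2x^{-1}\,d\mS$,
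\begin{equation*}
\cR(e^{-tx})=c_\zeta\Gamma(\zeta)(2t)^{-\zeta}+v_\alpha t^{1/\alpha}.
\end{equation*}
Stirling's formula gives $(c_\zeta\Gamma(\zeta))^{1/\zeta}\to e$, so $L^{\mathrm{GF}}\to v_\alpha(e/2)^{1/\alpha}$. It remains to show $\limsup L^{\mathrm{CG}}\le v_\alpha$.

Consider
\begin{equation*}
\Psi(t)=\min_{F\in\cF_t}\Big\{\int F^2x^{-1}\,d\mA+J_\mS(F)\Big\}=G_\mu(t)+\int e^{-2tx}x^{-1}\,d\mA .
\end{equation*}
By Proposition~\ref{PropCont} the minimum is attained at $R_t$, and $\Psi''=2w-4\Lambda_\mS(2\,\cdot)$. Without the term $J_\mS$, the minimum is homogeneous of degree $1-\zeta$ in $t$. By \eqref{EqPure} it then has second derivative $2t^{-h}$ and is attained at $B_t(x)=\phi_h(-htx)$. We have $B_t\to e^{-tx}$ locally uniformly, and $\abs{B_t}\le1$ on $[0,\infty)$ by Poisson's integral for the Bessel function \cite[Section~3.31]{Wat}. So $J_\mS(B_t)\to0$. Together with \eqref{Eqj} this gives, for fixed $t$,
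\begin{equation}\label{EqPsi}
-4q(R_t)\Lambda_\mS(2t)\le\Psi(t)-\frac{2t^{1-\zeta}}{\zeta(\zeta-1)}\le o(1).
\end{equation}
For $u<1$ and $\delta>0$, the second difference $\Psi(u)-2\Psi(u+\delta)+\Psi(u+2\delta)$ is therefore $u^{-\zeta+o(\zeta)}$. It also lies between $2\delta^2w(u+2\delta)-\mathcal O(1)$ and $2\delta^2w(u)$. Hence $w(u)^{1/\zeta}\to1/u$ for $u<1$, and $w(s)/w(u)\to0$ whenever $u<s\wedge1$. Comparing the coefficients of $z^2$ in \eqref{EqString} gives
\begin{equation*}
q(R_t)=2\int_0^t\int_0^s\frac{w(s)}{w(u)}\,du\,ds,\qquad\text{so}\quad\limsup q(R_t)\le(t-1)^2\ \text{ for }t\ge1 .
\end{equation*}

Let $t=1+2\delta$ with $0<\delta\le1$. By \eqref{EqPsi}, $\Psi(t)\ge-C\delta^2-o(1)$ and $\Psi(t-\delta)\le o(1)$. Since $\Psi''\ge-C$ on $[1,3]$, we get $\Psi'(t)\ge-C\delta-o(1)$. On the other hand, inserting $e^{-\eta x}R_t\in\cF_{t+\eta}$ in the definition of $\Psi(t+\eta)$ and letting $\eta\downarrow0$ shows $\Psi'(t)\le-2H(t)$, where
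\begin{equation*}
H(t)=\int R_t^2\,d\mA+\int(R_t^2-e^{-2tx})x^{-1}\,d\mS .
\end{equation*}
Letting $\delta\to0$ slowly, we find times $t=t_\zeta\to1$ with $\limsup H(t)\le0$ and $q(R_t)\to0$. The latter implies $R_t\to e^{-x}$ locally uniformly on $\C$. Now
\begin{equation*}
L(t)=H(t)+v_\alpha t^{1/\alpha}+2\int(e^{-tx}-R_t)x^{-1}\,d\mS .
\end{equation*}
On $(1,\infty)$ the measure $x^{-1}\mS$ is finite, and the bound on $H$ shows that $R_t$ is bounded in its $L^2$-space. By uniform integrability the last integral tends to zero. Thus $\limsup L(t_\zeta)\le v_\alpha$.
\end{proof}

\section{Conclusion}\label{SecConclusion}

Indexed by intrinsic time, conjugate gradients minimise a quadratic criterion over a fixed compact class of filters. This replaces the analysis of random polynomials of growing degree by a consistency argument for minimisers. In the nonparametric regime it yields a deterministic linear limit of the regularisation path, and with it the exact pure prediction risk. Conjugate gradients can then be compared with linear methods in the same way as these are compared with each other. Neither CG nor GF is uniformly better: at $\alpha=2$ the oracle risk of CG is about $28\%$ above that of GF for isotropic signals, and at least $14\%$ below it for sufficiently smooth ones. Differences of this size and of either sign are in line with the experiments of \cite{HRS}.

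Theorem~\ref{ThmVar} holds in finite samples, but the risk statements are asymptotic, assume exact arithmetic and come without a rate of convergence. We have not determined whether the bound in Theorem~\ref{ThmSmooth} is attained, nor the smoothness at which CG overtakes GF. The power-law results require $\alpha>1$, which is also the range in which the spectral factor of \cite{HRS} stays bounded. For non-regular limits the loss can remain random, and it would be interesting to find its limiting law.

\begin{thebibliography}{99}

\bibitem{AgaGoeZha}
Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules (2021). arXiv:2103.01338

\bibitem{AliKolTib}
Ali, A., Kolter, J.Z., Tibshirani, R.J.: A continuous-time view of early stopping for least squares regression. In: Proceedings of AISTATS, PMLR \textbf{89}, 1370--1378 (2019)

\bibitem{BlaKra}
Blanchard, G., Kr\"amer, N.: Convergence rates of kernel conjugate gradient for random design regression. Anal.\ Appl.\ \textbf{14}(6), 763--794 (2016)

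\bibitem{Che}
Cheng, C.: Dimension-free spectral laws and the risk of spectral filters (2026). arXiv:2611.21254

\bibitem{CunEtAl}
Cunha, L., Gidel, G., Pedregosa, F., Scieur, D., Paquette, C.: Only tails matter: average-case universality and robustness in the convex regime (2022). arXiv:2206.09901

\bibitem{DinTro}
Ding, X., Trogdon, T.: The conjugate gradient algorithm on a general class of spiked covariance matrices (2021). arXiv:2106.13902

\bibitem{EicLukWor}
Eichinger, B., Luki\'c, M., Woracek, H.: Necessary and sufficient conditions for universality limits. Preprint (2024)

\bibitem{FraFri}
Frank, I.E., Friedman, J.H.: A statistical view of some chemometrics regression tools. Technometrics \textbf{35}(2), 109--135 (1993)

\bibitem{Han}
Hanke, M.: Conjugate Gradient Type Methods for Ill-Posed Problems. Longman, Harlow (1995)

\bibitem{HesSti}
Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J.\ Res.\ Natl.\ Bur.\ Stand.\ \textbf{49}(6), 409--436 (1952)

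\bibitem{HucRei}
Hucker, L., Rei\ss, M.: Early stopping for conjugate gradients in statistical inverse problems. Numer.\ Math.\ \textbf{157}(5), 1739--1791 (2025)

\bibitem{HRS}
Hucker, L., Rei\ss, M., Stark, T.: Comparing regularisation paths of (conjugate) gradient estimators in ridge regression (2025). arXiv:2503.05542

\bibitem{Kas}
Kasahara, Y.: Spectral theory of generalized second order differential operators and its applications to Markov processes. Japan.\ J.\ Math.\ \textbf{1}, 67--84 (1975)

\bibitem{KolLou}
Koltchinskii, V., Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. Bernoulli \textbf{23}(1), 110--133 (2017)

\bibitem{Kot}
Kotani, S.: Krein's strings whose spectral functions are of polynomial growth (2013). arXiv:1304.6786

\bibitem{LuGooHu}
Lu, T., Goodhill, G.J., Hu, H.: Optimal spectral shrinkage via Krylov approximation (2026). arXiv:2611.02122

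\bibitem{Nem}
Nemirovskii, A.S.: The regularizing properties of the adjoint gradient method in ill-posed problems. USSR Comput.\ Math.\ Math.\ Phys.\ \textbf{26}(2), 7--16 (1986)

\bibitem{PaqTro}
Paquette, E., Trogdon, T.: Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices (2020). arXiv:2007.00640

\bibitem{SuBoyCan}
Su, W., Boyd, S., Cand\`es, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J.\ Mach.\ Learn.\ Res.\ \textbf{17}(153), 1--43 (2016)

\bibitem{VelYar}
Velikanov, M., Yarotsky, D.: Tight convergence rate bounds for optimization under power law spectral conditions (2022). arXiv:2202.00992

\bibitem{Wat}
Watson, G.N.: A Treatise on the Theory of Bessel Functions, 2nd edn. Cambridge University Press, Cambridge (1944)

\bibitem{WuEtAl}
Wu, J., Bartlett, P.L., Kakade, S.M., Lee, J.D., Yu, B.: Risk comparisons in linear regression: implicit regularization dominates explicit regularization (2025). arXiv:2509.17251

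\end{thebibliography}

\appendix
\section*{Summary of notation}
\begin{center}
\begin{tabular}{lll}
\toprule
Symbol&Meaning&Defined in\\
\midrule
$P_k$, $D_k$&residual polynomial and normalised search direction&Section~\ref{SecPrelim}\\
$\rho_k$, $\Delta_k$&intrinsic time and length of a CG step&Section~\ref{SecPrelim}\\
$R_t$, $V_t$&CG filter and direction at intrinsic time $t$&\eqref{EqString}\\
$w=1/M$&squared speed $\int V_t^2\,d\mu$ of the path, and its limit&Section~\ref{SecPrelim}, \eqref{EqG}\\
$\cF_t$, $G_\mu$&filters of total step size $t$, and minimal value over them&Section~\ref{SecAnalysis}\\
$t/\kappa$&inertia of the conjugate gradient flow&Proposition~\ref{PropDensity}\\
$a_n$, $d_n$, $r_n$&spectral scale, effective dimension, order of the risk&Assumption~\ref{Ass}\\
$\mA$, $\mS$&limiting signal and noise measures&Assumption~\ref{Ass}\\
$\cR$, $L$&limiting risk of a filter and along the CG path&before Theorem~\ref{ThmMain}\\
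\bottomrule
\end{tabular}
\end{center}

\end{document}
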